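# Constraint Curvature and the Cost of Sequential Quadratic Programming: A Tight $\varepsilon^{-5/3}$ Bound for Deterministic Methods Using Lagrangian Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Sequential quadratic programming (SQP) methods see second derivatives only through the Hessian of the Lagrangian. The constraint curvature that this matrix omits causes the Maratos effect. Panier and Tits showed that, near a regular solution, the omission eventually costs no extra evaluations. We determine its global cost in the worst case.

We consider nonconvex problems with equality and inequality constraints, bounded and Lipschitz continuous second derivatives, an objective bounded below, and a nearly feasible starting point. No constraint qualification is assumed. Given the smoothness constants, a stabilized SQP method that always takes the full step finds an $\varepsilon$-approximate Fritz John (scaled KKT) point in $O(\varepsilon^{-5/3})$ evaluations. The best earlier bound known to us in this setting is $O(\varepsilon^{-2})$. Conversely, every deterministic method that uses function values, Jacobians and Lagrangian Hessians needs $\Omega(\varepsilon^{-5/3})$ evaluations on some problem with $O(\varepsilon^{-8})$ variables and constraints. If one evaluation returns all the individual Hessians, $O(\varepsilon^{-3/2})$ evaluations suffice.

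**Key words:** constrained optimization, sequential quadratic programming, Maratos effect, evaluation complexity, lower bounds.

**AMS(MOS) subject classifications:** 90C30, 90C55, 90C60.

## 1. Introduction.

This paper concerns the nonlinear program

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\qquad g(x)\le 0, \tag{P}$$

where $f$, $h$ and $g$ are smooth, possibly nonconvex, and there are $m$ constraints in all. An SQP step $d$ leaves a constraint residual of order $\|d\|^2$ that the Hessian of the Lagrangian does not predict. A merit function may therefore reject a good step, as Maratos observed [11]. The classical remedies are the watchdog technique [7] and a correction computed at an auxiliary point [13]. Panier and Tits [16] combined the correction with the nonmonotone search of [10]. They proved that, close to a regular solution, neither backtracking nor auxiliary evaluations are needed.

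We ask whether the missing curvature is also harmless far from a solution. Write $G=(f,h,g)$. A *call* submits a point $x$ and a weight vector $y\in\mathbb R^{1+m}$, and receives

$$G(x),\qquad G'(x),\qquad \nabla^2\langle y,G\rangle(x). \tag{1.1}$$

This is the usual interface of nonlinear programming software. An evaluation at a trial or auxiliary point counts as a call.

Let $Y$ be the cone of multipliers $y=(y_0,\lambda,\mu)$ with $y_0\ge0$ and $\mu\ge0$. All norms are Euclidean. We call $(x,y)$ an *$(\varepsilon_p,\varepsilon_d)$-point* if

$$y\in Y,\quad \|y\|=1,\quad \|G'(x)^Ty\|\le\varepsilon_d,\quad \big\|\big(h(x),\min\{\mu,-g(x)\}\big)\big\|\le\varepsilon_p, \tag{1.2}$$

where the minimum is componentwise. When both tolerances equal $\varepsilon$ we speak of an *$\varepsilon$-point*. These are approximate Fritz John conditions, that is, KKT conditions with the gradient scaled by the size of the multipliers. Some such scaling is needed when no constraint qualification holds.

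Let $\mathcal P$ be the class of problems with a feasible starting point $x_0$ such that $f(x_0)-\inf f\le1$, $\|G''\|\le1$, and $G''$ is Lipschitz continuous with constant one. Theorems 3.2 and 4.5 together give the main result.

*Uniformly in the numbers of variables and constraints, the worst-case number of calls that the best deterministic method needs to find an $\varepsilon$-point of a problem in $\mathcal P$ is $\Theta(\varepsilon^{-5/3})$.*

Without constraints, the optimal bound is $\Theta(\varepsilon^{-3/2})$ [2], [15]. For (P), and for closely related scaled criteria, Cartis, Gould and Toint obtained $O(\varepsilon^{-2})$ with first derivatives [5]. With second derivatives they obtained $O(\varepsilon_p^{-1/2}\varepsilon_d^{-3/2})$ [4], [6], which is again $O(\varepsilon^{-2})$ for equal tolerances. Unscaled criteria are studied in [1]. Better rates call for further assumptions or information. One can assume that the constraint Jacobian has full rank, as in recent work using second-order corrections [8], or keep the constraints, or individual models of them, in the subproblems [12]. We know of no earlier lower bound that exploits the restriction to one weighted Hessian per call. Our lower bound shows that this restriction costs a factor $\varepsilon^{-1/6}$, which no correction, watchdog or nonmonotone rule can recover.

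The upper bound rests on one observation. The Newton model of a quadratic penalty with parameter $1/\eta$ is a stabilized SQP subproblem [9], [17] with stabilization parameter $\eta$. We use $\eta/2$ instead. This leaves a margin that absorbs the product of the multiplier change and the unknown curvature. The unknown curvature then contributes only $O(\|d\|^4/\eta)$. A step gains about $\varepsilon\|d\|$, so steps of length $(\eta\varepsilon)^{1/3}$ are safe, and $\eta\approx\varepsilon$ gives the exponent $5/3$.

Section 2 states the algorithm and Section 3 bounds its number of calls. Section 4 constructs the examples that give the lower bound. Section 5 lists what remains open.

## 2. An algorithm.

Let $\Pi$ be the projection onto $Y$, let $e_0$ be the coordinate vector of the objective, and let $c(x)=\|(h(x),g(x)_+)\|$ be the constraint violation. For $\eta>0$ and $c(x)\le\eta$, define

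$$w(x)=f(x)-\sqrt{\eta^2-c(x)^2}=\min\{t:\ \|\Pi(G(x)-te_0)\|\le\eta\}. \tag{2.1}$$

This merit function is the objective target used in the short-step methods of [4], [5].

Given $y\in Y$, a vector $b$, matrices $J$ and $H$, and $\gamma>0$, the subproblem has the objective

$$q(d)=\max_{z\in Y}\Big\{\langle z,b+Jd\rangle-\frac\eta4\|z-y\|^2\Big\}+\frac12\langle d,(H+\gamma I)d\rangle. \tag{2.2}$$

The maximizer is $z(d)=\Pi\big(y+2(b+Jd)/\eta\big)$. The function $q$ is piecewise quadratic and continuously differentiable, with $\nabla q(d)=J^Tz(d)+(H+\gamma I)d$.

**Algorithm 2.1.**

*Parameters.* Positive $\varepsilon_p,\varepsilon_d,L,M$, and

$$\eta=\frac{\varepsilon_p}2,\qquad \rho=\min\Big\{\Big(\frac{\varepsilon_d}{8M}\Big)^{1/2},\Big(\frac{\eta\varepsilon_d}{16L^2}\Big)^{1/3}\Big\},\qquad \gamma=\frac{\varepsilon_d}{4\rho}.$$

*Data.* $x_0$ with $c(x_0)\le\eta$.

*Step 0. Initialization.* Set $k=0$.

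*Step 1. Computation of a step.*

i. Set $R_k=G(x_k)-w(x_k)e_0$, $y_k=\Pi R_k/\eta$ and $b_k=R_k-\Pi R_k$. Evaluate $J_k=G'(x_k)$ and $H_k=\nabla^2\langle y_k,G\rangle(x_k)$. Form $q$ from these data.

ii. Find $d_k$ with $\|d_k\|\le\rho$ and $q(d_k)\le0$ such that either $\|d_k\|=\rho$ or $\|\nabla q(d_k)\|\le\varepsilon_d/8$.

iii. Set $x_{k+1}=x_k+d_k$ and $z_k=z(d_k)$.

*Step 2. Stopping test.* If $\|d_k\|<\rho$ and $L\rho\|z_k-y_k\|\le\varepsilon_d/4$, return $(x_{k+1},z_k/\|z_k\|)$. Otherwise increase $k$ by one and repeat Step 1. □

**Remarks.**

(i) We have $\|y_k\|=1$, $b_k\le0$ and $\langle y_k,b_k\rangle=0$, and $b_k$ vanishes in the equality components. Hence $z(0)=y_k$ and $q(0)=0$.

(ii) Step 1 *ii* needs no global minimization. Gradient descent on $q$ from zero with a small fixed stepsize, stopped if it meets the boundary of the ball, finds $d_k$ in finitely many steps.

(iii) An iteration uses two calls, both at $x_k$. The first gives $y_k$ and the second gives $H_k$. No step is rejected and no auxiliary point is evaluated.

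## 3. Complexity analysis.

We make two assumptions.

**A1.** $G$ is twice differentiable, $\|G''(x)\|\le L$ and $\|G''(x)-G''(x')\|\le M\|x-x'\|$ for all $x,x'$. The norms are those of vector-valued bilinear maps.

**A2.** $c(x_0)\le\eta$, and $f(x)\ge f(x_0)-\Delta$ whenever $c(x)\le\eta$.

### 3.1. Lagrangian Hessians.

The first result shows that the full step always decreases $w$.

**Proposition 3.1.** *Under A1 and A2, every iterate satisfies $c(x_k)\le\eta$, and*

$$w(x_{k+1})\le w(x_k)-D_k,\qquad D_k=\frac\gamma4\|d_k\|^2+\frac\eta{12}\|z_k-y_k\|^2.$$

*Proof.* Assume $c(x_k)\le\eta$ and drop the index $k$. Put $\omega=G(x+d)-G(x)-Jd$. By A1,

$$\|\omega\|\le\tfrac L2\|d\|^2,\qquad \big|\langle y,\omega\rangle-\tfrac12\langle d,Hd\rangle\big|\le\tfrac M6\|d\|^3.$$

Let $\eta_+=\|\Pi(R+Jd+\omega)\|$. For every $v$ we have $\|\Pi v\|^2/(2\eta)=\max_{p\in Y}\{\langle p,v\rangle-\frac\eta2\|p\|^2\}$. Since $R=\eta y+b$ and $\|y\|=1$,

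$$\eta_+-\eta\le\frac{\eta_+^2-\eta^2}{2\eta}=\max_{p\in Y}\Big\{\langle p,b+Jd+\omega\rangle-\frac\eta2\|p-y\|^2\Big\}. \tag{3.1}$$

The function maximized in (2.2) is strongly concave with maximizer $z=z(d)$, and $q(d)\le0$. Thus, for $p\in Y$,

$$\langle p,b+Jd\rangle-\frac\eta4\|p-y\|^2\le-\frac12\langle d,(H+\gamma I)d\rangle-\frac\eta4\|p-z\|^2.$$

The expression in braces in (3.1) is therefore at most

$$-\frac\gamma2\|d\|^2+\frac M6\|d\|^3+\Big[\langle p-y,\omega\rangle-\frac\eta8\|p-y\|^2\Big]-\frac\eta4\Big[\|p-z\|^2+\frac12\|p-y\|^2\Big].$$

The first bracket is at most $2\|\omega\|^2/\eta\le L^2\|d\|^4/(2\eta)$. The second is at least $\|z-y\|^2/3$. By the choice of $\rho$,

$$\frac{M\rho}6+\frac{L^2\rho^2}{2\eta}\le\Big(\frac1{48}+\frac1{32}\Big)\frac{\varepsilon_d}\rho\le\frac\gamma4.$$

Hence $\eta_+\le\eta-D$, and in particular $c(x+d)\le\eta$. Because $\Pi$ is nonexpansive,

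$$\big\|\Pi\big(G(x+d)-(w(x)-D)e_0\big)\big\|\le\eta_++D\le\eta.$$

The claim now follows from (2.1). □

**Theorem 3.2.** *Assume A1 and A2, and let $\varepsilon_d\le L^2/(8M)$ and $\varepsilon_p\ge32\varepsilon_d^2/L$. Then Algorithm 2.1 returns an $(\varepsilon_p,\varepsilon_d)$-point after at most*

$$1+16(\Delta+\eta)\Big[(8M)^{1/2}\varepsilon_d^{-3/2}+(32L^2)^{1/3}\varepsilon_p^{-1/3}\varepsilon_d^{-4/3}\Big]$$

*iterations. In particular, for $\varepsilon\le1/32$ it finds an $\varepsilon$-point of any problem in $\mathcal P$ with $O(\varepsilon^{-5/3})$ calls.*

*Proof.* Suppose the stopping test fails. Then either $\|d_k\|=\rho$, which gives $D_k\ge\varepsilon_d\rho/16$, or

$$D_k\ge\frac\eta{12}\cdot\frac{\varepsilon_d^2}{16L^2\rho^2}\ge\frac{\varepsilon_d\rho}{12}.$$

Since $f(x_0)-\Delta-\eta\le w(x_k)\le f(x_0)$, the test fails at most $16(\Delta+\eta)/(\varepsilon_d\rho)$ times. This gives the bound.

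Now suppose the test succeeds, and drop the index $k$. The conditions on the tolerances give $\rho\ge\varepsilon_d/L$. Hence $\|z-y\|\le1/4$ and $L\rho^2=L\rho^3/\rho\le\eta/16$. Expanding $G'$ about $x$ gives

$$\|G'(x+d)^Tz\|\le\|\nabla q(d)\|+\gamma\rho+L\rho\|z-y\|+\tfrac M2\rho^2\|z\|\le\Big(\frac18+\frac14+\frac14+\frac5{64}\Big)\varepsilon_d.$$

The right side is less than $\frac34\varepsilon_d\le\varepsilon_d\|z\|$.

If $j$ indexes an inequality constraint with $z_j>0$, the formula for $z(d)$ gives $(b+Jd)_j=\frac\eta2(z_j-y_j)$. Thus $g_j(x+d)=\frac\eta2(y_j+z_j)+\omega_j$. The vector of these values has norm at most $(\frac98+\frac1{32})\eta$. The equality constraints and the remaining inequality constraints contribute at most $c(x+d)\le\eta$ to the last norm in (1.2). That norm is therefore at most $2\eta=\varepsilon_p$. □

### 3.2. Individual Hessians.

For comparison, we record what can be done when the curvature of every constraint is available. Results of this kind are known (see [12]); the short proof below uses criterion (1.2).

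**Proposition 3.3.** *If each call returns all of $G''(x)$, then $O(\varepsilon^{-3/2})$ calls suffice to find an $\varepsilon$-point of a problem in $\mathcal P$, for $\varepsilon\le1/32$.*

*Proof.* Take $\eta=\varepsilon/2$, $\rho=(\varepsilon/8)^{1/2}$ and $\gamma=2\rho$. At an iterate $x$, let $\hat G(d)$ be the quadratic Taylor model of $G(x+d)-w(x)e_0$. Let $d$ minimize $\|\Pi\hat G(d)\|+\frac\gamma2\|d\|^2$ over $\|d\|\le\rho$. Then

$$\|\Pi(G(x+d)-w(x)e_0)\|\le\|\Pi\hat G(d)\|+\tfrac16\|d\|^3\le\eta-\tfrac\gamma4\|d\|^2.$$

If $\|d\|=\rho$ or $\Pi\hat G(d)=0$, the left side is at most $\eta-\varepsilon\rho/16$. In that case $w$ decreases by $\varepsilon\rho/16$, which can happen only $O(\varepsilon^{-3/2})$ times.

Otherwise, $y=\Pi\hat G(d)/\|\Pi\hat G(d)\|$ satisfies $\hat G'(d)^Ty=-\gamma d$, so $\|G'(x+d)^Ty\|\le\gamma\rho+\rho^2/2\le\varepsilon$. The inequality constraints with positive multiplier have norm at most $\eta+\rho^3/6$, and $c(x+d)\le\eta$. Thus $(x+d,y)$ is an $\varepsilon$-point. □

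## 4. Worst-case examples.

We use a resisting oracle [14] together with a chain of functions that are flat near the origin, as in [2]. Two features of the present setting need new devices. First, the links of the chain are quadratic, and must be hidden from the Hessian by placing them in constraints that have so far received no weight. Second, criterion (1.2) lets a method violate individual links and choose its multipliers freely. Sign constraints will ensure that neither freedom can stop the chain.

### 4.1. The construction.

Let $B$ be a large absolute constant and let $K$ be an integer that is large compared with $B$. Throughout this section, $C$ denotes constants independent of $B$ and $K$, and $o(\cdot)$ refers to $K\to\infty$ with $B$ fixed. Set

$$\delta=K^{-3/2},\quad T=\lfloor1/\delta\rfloor,\quad n=K^{12},\quad a=\frac{B^2}K,\quad \sigma=\frac{B^3}{\sqrt K},\quad \tau=\sqrt{B\delta}.$$

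We shall use the relations

$$a^2/\sigma=B\delta,\qquad a^2\sqrt K=B^4\delta,\qquad a\sqrt K/\sigma=1/B. \tag{4.1}$$

Fix two smooth functions:

- $\chi:\mathbb R\to[0,1]$ equals one on $[-1,1]$ and vanishes outside $(-2,2)$.
- $\phi$ is nondecreasing, vanishes on $(-\infty,\frac12]$, is constant on $[3,\infty)$, and has $\phi'\ge1$ on $[1,2]$.

The variable is $x=(u,v,s,t)\in(\mathbb R^n)^4$. The problem depends on a family of *hidden vectors* $p_{ij},q_i\in\mathbb R^n$, with $1\le i\le T$ and $1\le j\le2K$. The index $i$ is called the *stage*. A family is *exact* if it consists of distinct coordinate vectors. It is *admissible* if its matrix is within $\delta^2$, in operator norm, of the matrix of an exact family.

Put $z_{ij}=\langle p_{ij},u\rangle$ and $\zeta_i=\langle q_i,t\rangle$, with $z_{i,2K+1}=0$ and $\zeta_0=3$. Define

$$\theta_i=(1-\chi(\zeta_{i-1}))\chi(\zeta_i),\qquad P_{ij}=z_{ij}\big(z_{i,j+1}+a\zeta_i\mathbf 1_{j>K}\big),\qquad Q=\chi(\|u\|^2)\sum_{i,j}\theta_iP_{ij}\,p_{ij}.$$

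The objective is

$$f=\frac12\|s\|^2-\chi(\|u\|^2)\Big[\chi(\|v\|^2)\langle u,v\rangle+B\delta\sum_i\theta_iz_{i1}\Big]-B^5\delta\sum_i\phi(\zeta_i)\big(1+\phi(\zeta_{i-1}+1)\big).$$

The equality constraints are

$$h=\sigma v-\tau s-Q=0.$$

The inequality constraints are the componentwise bounds

$$0\le u\le a,\qquad v\ge0,\qquad t\ge0,$$

which define a box $\Omega$, and the two norm constraints

$$\|u\|^2-\sigma^2\le0,\qquad \delta\|t\|^2-1/\delta\le0.$$

The mechanism is as follows. Stage $i$ is switched on when $\zeta_{i-1}$ is large and $\zeta_i$ is small. The objective then pushes $z_{i1}$ to its upper bound. Through the term $\langle u,v\rangle$, a coordinate $z_{ij}$ at its upper bound forces a positive multiplier on the constraint that contains $P_{ij}$. That multiplier pushes $z_{i,j+1}$ up in turn. The second half of the stage pushes $\zeta_i$, which starts the next stage.

**Proposition 4.1.** *For an admissible family, $x_0=0$ is feasible and $f(0)=0$. Moreover, $f\ge-CB^5$, and $h'$, $G''$ and $G'''$ are bounded by $C$ everywhere.*

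*Proof.* The hidden terms carrying the factor $\chi(\|u\|^2)$ vanish unless $\|u\|^2\le2$. On that set, the map $(z_i,\zeta_{i-1},\zeta_i)\mapsto(\theta_iP_{ij})_j$ has norm at most $C\|z_i\|$. Its derivatives of orders one to three are bounded by $C$, because $|\zeta_i|\le2$ on the support of $\theta_i$.

Each of the variables $z_{ij},\zeta_i$ enters at most two stages, and different stages give different components. So the concatenation of these maps and its first three derivatives are bounded by $C$. These bounds survive composition with the hidden vectors and multiplication by $\chi(\|u\|^2)$.

The two hidden terms of $f$ have derivatives of orders one to three bounded by $CB^5\delta\sqrt T=o(1)$. Their values are bounded by $CB^5\delta T\le CB^5$. The remaining terms satisfy the stated bounds directly. □

### 4.2. Location of the approximate Fritz John points.

We first pass to an exact family and to exact complementarity for the bounds.

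**Lemma 4.2.** *Let $(\bar x,\bar y)$ be a $\delta$-point for an admissible family. For the corresponding exact family, there is $x\in\Omega$ with $\|x-\bar x\|\le C\delta$, $\|h(x)\|\le C\delta$ and $\|u\|\le2\sigma$ such that*

$$y_0\nabla f+h'^T\lambda+\nu+(2\alpha u,0,0,2\beta\delta t)=r,\qquad \|r\|\le C\delta. \tag{4.2}$$

*Here $y_0,\alpha,\beta\ge0$, the vector $\nu$ is normal to $\Omega$ at $x$, and $\frac12\le\|(y_0,\lambda,\nu,\alpha,\beta)\|\le1$. Moreover, $\alpha>0$ only if $\|u\|\ge\sigma/2$, and $\beta>0$ only if $\delta\|t\|\ge1/2$.*

*Proof.* Near feasibility gives $\|\bar u\|\le\frac32\sigma$ and $\|\bar t\|\le2/\delta$. Passing to the exact family therefore changes $(z,\zeta)$ by at most $3\delta$. By the bounds in the proof of Proposition 4.1, it changes $h$ and $G'$ by at most $C\delta$.

Set to zero every multiplier with $\bar\mu_j<-g_j(\bar x)$. By (1.2), these multipliers form a vector of norm at most $\delta$. The remaining inequality constraints include all the violated ones, and their values also form a vector of norm at most $\delta$. For each bound among them, move the corresponding coordinate onto that bound. This is unambiguous because $a>2\delta$, and it moves the point by at most $\delta$.

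The derivatives $g'$, $h'$ and $G''$ are bounded by $C$ on the region concerned, so the residuals change by at most $C\delta$. The last assertion follows because a norm constraint with positive multiplier has value $O(\delta)$. □

In what follows, $x$ is the point of Lemma 4.2 and the family is exact. Superscripts denote the blocks of $r$ and $\nu$.

**Lemma 4.3.** *We have $y_0\ge1/C$. After dividing (4.2) by $y_0$, the following hold.*

*(i) $\|v\|=o(1)$, $\beta=o(1)$, $\|\lambda\|\le C$, and $\sigma\|v\|\le CB\delta+\|Q\|$.*

*(ii) $\lambda_l\ge(u_l-C\delta)/\sigma$ for every index $l$.*

*(iii) $\|\lambda_I\|\le C/B$ for every set $I$ of at most $2K$ indices.*

*Proof.* Since $x\in\Omega$ and $\|u\|\le2\sigma<1$, we have $Q\ge0$ componentwise, and

$$\|Q\|\le3a\|u\|,\qquad \|\partial_uQ\|+\|\partial_tQ\|\le Ca,$$

$$\|\partial_uf\|\le\|v\|+o(\sigma),\qquad \|\partial_vf\|\le C\sigma,\qquad \|\partial_tf\|=o(1).$$

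The $s$-block of (4.2) reads $y_0s-\tau\lambda=r^s$. Combined with the definition of $h$, it gives

$$y_0\sigma v=\tau^2\lambda+\tau r^s+y_0(Q+h). \tag{4.3}$$

The $v$-block, together with (4.3) and $Q\ge0$, gives for every $l$

$$\sigma\lambda_l\ge-y_0\partial_{v_l}f+r^v_l,\quad\text{with equality if }v_l>0, \tag{4.4}$$

$$\tau^2\lambda_l\le y_0|h_l|+\tau|r_l^s|\quad\text{if }v_l=0. \tag{4.5}$$

Hence $\|\lambda\|\le Cy_0+o(1)$. Also, (4.3) and $\|\lambda\|\le1$ give $y_0\|v\|=o(\sigma)$.

Take the inner product of the $u$-block of (4.2) with $u$. Since $\langle\nu^u,u\rangle\ge0$ and $a=o(\sigma)$, we obtain $2\alpha\|u\|=o(\sigma)$, so $\alpha=o(1)$. The same argument with the $t$-block gives $\beta=o(1)$. Equation (4.2) then gives $\|\nu\|=o(1)$. Therefore

$$\tfrac12\le y_0+\|\lambda\|+o(1)\le Cy_0+o(1),$$

which proves $y_0\ge1/C$.

Divide by $y_0$. Item (i) follows from the estimates above and (4.3). As $\|v\|<1$, we now have $-\partial_vf=u$, and (4.4) gives (ii). Finally, (4.4), (4.5) and (4.1) give

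$$\|\lambda_I\|\le\frac{a\sqrt{2K}}\sigma+\frac{C\delta}{\tau^2}+o(1)\le\frac CB.\qquad\square$$

The next proposition is the core of the argument.

**Proposition 4.4.** *For an admissible family, every $\delta$-point satisfies $\zeta_T>1/2$.*

*Proof.* Suppose not. The point $x$ of Lemma 4.2 then has $\zeta_T<1$. Normalize $y_0=1$, and write $\lambda_{ij}=\langle p_{ij},\lambda\rangle$. Define the *force* on a coordinate to be minus the corresponding partial derivative of $f+\langle\lambda,h\rangle$. By (4.2) and Lemma 4.3 (i),

$$\text{the force on }\zeta_i\text{ is at most }C\delta\text{ if }\zeta_i\le2, \tag{4.6}$$

$$\text{the force on }u_l\text{ is at most }2\alpha u_l+C\delta\text{ if }u_l<a. \tag{4.7}$$

*(a) Exactly one stage is switched on.* Let $S_i=B\delta z_{i1}+\sum_j\lambda_{ij}P_{ij}$. By (4.1), $|S_i|\le CB^4\delta$ whenever $\zeta_i\le2$. The force on $\zeta_i$ is

$$\begin{aligned}&B^5\delta\Big[\phi'(\zeta_i)\big(1+\phi(\zeta_{i-1}+1)\big)+\phi(\zeta_{i+1})\phi'(\zeta_i+1)\Big]\\&\qquad+a\theta_i\sum_{j>K}\lambda_{ij}z_{ij}+\frac{\partial\theta_i}{\partial\zeta_i}S_i+\frac{\partial\theta_{i+1}}{\partial\zeta_i}S_{i+1},\end{aligned} \tag{4.8}$$

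where terms with index $T+1$ are omitted. The last two terms are at least $-CB^4\delta$. By Lemma 4.3 (ii), the term before them is at least $-CKa^2\delta/\sigma=-o(\delta)$.

The bracket is at least one if $\zeta_i\in[1,2]$. It is also at least one if $\zeta_i<1$ and $\zeta_{i+1}>2$. For large $B$, either case contradicts (4.6).

Since $\zeta_0=3$ and $\zeta_T<1$, there is a unique $i$ such that $\zeta_0,\dots,\zeta_{i-1}>2$ and $\zeta_i,\dots,\zeta_T<1$. Near $x$, we have $\theta_i=1$ and all other $\theta$'s vanish.

*(b) The constraint on $\|u\|$ exerts little force.* With one stage on, $\|Q\|\le2a^2\sqrt{2K}\le CB^4\delta$. Lemma 4.3 (i) then gives $\|v\|\le CB^4\delta/\sigma=Ca/B$. The vector of forces on $u$ is

$$v+B\delta\,p_{i1}+(\partial_uQ)^T\lambda.$$

Its last term involves only the $2K$ multipliers of stage $i$. By Lemma 4.3 (iii), the whole vector has norm at most $Ca/B$.

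Taking the inner product of the $u$-block of (4.2) with $u$ gives $2\alpha\|u\|\le Ca/B$. If $\alpha>0$ then $\|u\|\ge\sigma/2$, so

$$2\alpha u_l\le\frac{Ca^2}{B\sigma}=C\delta\quad\text{for all }l.$$

By (4.7), any coordinate of $u$ below its upper bound is subject to a force of at most $C\delta$.

*(c) The chain propagates.* The force on $z_{ij}$ is the sum of three terms:

- a component of $v$, which is nonnegative;
- $\lambda_{ij}(z_{i,j+1}+a\zeta_i\mathbf 1_{j>K})$, which is at least $-Ca\delta/\sigma=-o(\delta)$;
- $B\delta$ if $j=1$, or $\lambda_{i,j-1}z_{i,j-1}$ if $j>1$.

If $z_{i,j-1}=a$, the third term is at least $a(a-C\delta)/\sigma=B\delta-o(\delta)$. For large $B$, part (b) and induction on $j$ show that $z_{ij}=a$ for all $j\le2K$.

In (4.8) the derivatives of the $\theta$'s now vanish and the bracket is nonnegative. The force on $\zeta_i$ is thus at least

$$Ka^2(a-C\delta)/\sigma=B^3\delta-o(\delta).$$

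This contradicts (4.6). □

### 4.3. The lower bound.

**Theorem 4.5.** *There are absolute constants $\kappa,\varepsilon_0>0$ with the following property. For every $\varepsilon\le\varepsilon_0$ and every deterministic method using calls (1.1), there is an infinitely differentiable problem in $\mathcal P$, with $O(\varepsilon^{-8})$ variables and constraints, on which the method does not return an $\varepsilon$-point within $\kappa\varepsilon^{-5/3}$ calls.*

*Proof.* We first show that fewer than $TK$ calls do not suffice to find a $\delta$-point of the problems of Section 4.1. Pad the run with repeated calls if necessary, and regard the output as call number $TK$.

Give $p_{ij}$ the *rank* $(i-1)K+\min\{j,K+1\}$, and give $q_i$ the rank $iK+1$. Vectors of rank one are chosen at the start. Vectors of rank $l+1$ are chosen after call $l$ is submitted and before it is answered.

Let $E$ be the subspace of $\mathbb R^n$ spanned by the $u$-blocks and $t$-blocks of the points submitted so far and by the $h$-blocks of the submitted weight vectors. Let $P_E$ be the orthogonal projector onto $E$. Then $\dim E\le3TK$. At most $3TK\le n/2$ hidden vectors are ever chosen. The sum of $\|P_Ee\|^2$ over all coordinate vectors $e$ equals $\dim E$, so some unused coordinate vector satisfies $\|P_Ee\|^2\le6TK/n$. Take $e-P_Ee$ as the next hidden vector.

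The squared Frobenius distance of the resulting family from an exact one is at most

$$18T^2K^2/n\le18K^{-7}\le\delta^4.$$

The family is therefore admissible.

We must check that the answer to call $l$ depends only on vectors of rank at most $l+1$. At that call, every $z_{ij}$ and $\zeta_i$ of rank greater than $l$ vanishes. Every $p_{ij}$ of rank greater than $l$ is orthogonal to the submitted weights of $h$. Consider the hidden terms in turn.

- If $p_{ij}$ has rank greater than $l$, then $P_{ij}$ is a product of two linear forms that both vanish at the point. The corresponding term of $Q$ has zero value and zero Jacobian, and its Hessian receives zero weight.
- If $p_{i1}$ has rank greater than $l$, then $i\ge2$ and $q_{i-1}$ has the same rank. Hence $\theta_iz_{i1}$ vanishes near the point.
- If $q_i$ has rank greater than $l$, then $\phi(\zeta_i)=0$ and $\chi(\zeta_i)=1$ near the point.

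After these simplifications, only vectors of rank at most $l+1$ remain. So the answers are well defined and agree with those of the final problem. Since $q_T$ has rank $TK+1$, the output has $\zeta_T=0$. By Proposition 4.4, no multiplier makes it a $\delta$-point.

It remains to normalize. By Proposition 4.1, there is an absolute constant $C_0\ge1$ such that $G/C_0$ defines a problem in $\mathcal P$. An $\varepsilon$-point for $G/C_0$ is a $C_0\varepsilon$-point for $G$. Choose $K=\lfloor(C_0\varepsilon)^{-2/3}\rfloor$, so that $\delta\ge C_0\varepsilon$. Then $TK$ is of order $\varepsilon^{-5/3}$, and $n=O(\varepsilon^{-8})$. □

**Remarks.**

(i) The bound also holds for unscaled KKT points. A point that meets the two tolerances in (1.2) with $y_0=1$ becomes an $\varepsilon$-point when its multiplier is normalized.

(ii) The difficulty does not come from large multipliers. By Lemma 4.3, the weight $y_0$ is bounded away from zero by an absolute constant at every $\delta$-point of these examples.

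(iii) The number of constraints must grow as $\varepsilon\to0$. Since $m+1$ calls reveal all of $G''(x)$, Proposition 3.3 gives the bound $O((m+1)\varepsilon^{-3/2})$.

## 5. Concluding remarks

The analysis of [16] shows that unmodelled constraint curvature is asymptotically free near a regular solution. Globally, for deterministic methods and uniformly in the problem size, it raises the exponent in the evaluation complexity from $3/2$ to exactly $5/3$. Auxiliary evaluations do not improve this order, and Algorithm 2.1 attains it without any.

The results count evaluations and not arithmetic operations. Algorithm 2.1 needs a nearly feasible starting point and bounds on $L$ and $M$, and we make no claim about its local rate.

The lower bound covers deterministic methods and equal tolerances. Its examples rely on inequality constraints and on the complementarity measure in (1.2). With equality constraints alone, the exponent lies between $3/2$ and $5/3$, and we do not know its value. Randomized methods and the sharp dependence on $m$ are also open.
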